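# Recursive Algorithms for Decomposing a Markov Chain with $k$ Slow Modes into $k$ Rapidly Mixing Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study weighted graphs, or equivalently reversible Markov chains, whose normalized Laplacian has at most $k$ eigenvalues below $\lambda$. We prove that every such graph is a sum of at most $k$ graphs with spectral gap $\Omega(\lambda/\log(k+1))$, and we compute this decomposition with a recursive algorithm. No separation between consecutive eigenvalues is required. It follows that a distribution whose Langevin diffusion has at most $k$ slow modes is a mixture of at most $k$ distributions satisfying a Poincaré inequality, with the same loss. For disjoint clusters, we obtain inner conductance $\Omega(\lambda/k)$, which improves the bound $\Omega(\lambda/k^2)$ of Oveis Gharan and Trevisan. All three bounds are optimal up to absolute constants.

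## 1 Introduction

A similarity graph describes a data set by assigning a weight to each pair of points. A cluster should be well connected, so that a random walk confined to it mixes rapidly. The same notion appears in sampling, where a multimodal distribution is often modeled as a mixture of a few components that are each easy to sample. In both settings the components are unknown, and one would like the spectrum to certify that they exist.

To be precise, let $w$ be a symmetric nonnegative matrix indexed by a set $V$ of $n$ vertices. Loops are allowed, and the degrees $d(x)=\sum_y w(x,y)$ are positive. Let $0=\lambda_1\le\dots\le\lambda_n\le 2$ be the eigenvalues of the normalized Laplacian
$$
(Lf)(x)=f(x)-\frac{1}{d(x)}\sum_y w(x,y)f(y).
$$
For any symmetric nonnegative matrix $u$, whose degrees $d_u$ may vanish, define
$$
\mathcal E_u(f)=\frac12\sum_{x,y}u(x,y)\,(f(x)-f(y))^2 .
$$
We say that $u$ has *spectral gap at least $\gamma$* if
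$$
\gamma\,\min_{c\in\mathbb R}\sum_x d_u(x)\,(f(x)-c)^2\le \mathcal E_u(f)\qquad\text{for all } f.
$$

Suppose that $w=w_1+\dots+w_k$, where each $w_i$ has spectral gap at least $\gamma$. Then $\lambda_{k+1}\ge\gamma$. Indeed, the functions with mean zero under every $d_{w_i}$ form a subspace of codimension at most $k$, on which the $k$ inequalities can be added. We are interested in the converse: *does a lower bound on $\lambda_{k+1}$ force a decomposition into $k$ well-connected pieces, and with what loss?* This is the quantitative form of the fact that $\lambda_{k+1}>0$ if and only if there are at most $k$ connected components. It has two interpretations.

- In clustering, it asks what the number of small eigenvalues guarantees about the quality of the clusters, whether overlapping or disjoint.
- In sampling, it asks whether every distribution with few slow modes is a mixture of few distributions that satisfy a Poincaré inequality.

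### 1.1 Previous Work

Let $\mathrm{vol}(S)=\sum_{x\in S}d(x)$ and $w(S,T)=\sum_{x\in S,\,y\in T}w(x,y)$. The conductance of a nonempty set $S$ is $\phi(S)=w(S,V\setminus S)/\mathrm{vol}(S)$. Let $\rho_k$ be the minimum of $\max_i\phi(S_i)$ over $k$ disjoint nonempty sets.

Lee, Oveis Gharan and Trevisan [7] proved that $\lambda_k/2\le\rho_k\le O(k^2)\sqrt{\lambda_k}$, and Li [8] recently obtained the sharp bound $\rho_k=O(\sqrt{\lambda_k\log(k+1)})$. These inequalities provide sets with small boundary. They do not address connectivity inside the sets, the criterion proposed by Kannan, Vempala and Vetta [3]. The following results are closer to our question.

- Tanaka [11] obtained a partition into $k$ expanders when $\rho_{k+1}>3^{k+1}\rho_k$. The loss in the inner conductance is also exponential in $k$.

- Oveis Gharan and Trevisan [10] asked for a robust version of the relation between eigenvalues and connected components. They proved that every graph has a partition into at most $k$ induced subgraphs of conductance $\Omega(\rho_{k+1}/k^2)$. Through Cheeger's inequality, this gives spectral gap $\Omega(\lambda_{k+1}^2/k^4)$. Their algorithm, which is polynomial for unweighted graphs, achieves conductance $\Omega(\lambda_{k+1}^2/k^4)$. Their existence bound has a loss linear in $k$ under the additional assumption that $\rho_{k+1}/\rho_k$ is bounded away from one.

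- Ge, Lee and Risteski [2] and Koehler, Lee and Vuong [5] used the implication from mixtures to higher-order spectral gaps, to analyze simulated tempering and data-based initialization respectively. We are not aware of a converse with a loss that is subpolynomial in $k$.

### 1.2 Contribution and Outline of the Paper

We determine the optimal loss, up to absolute constants, in three versions of the question.

- Every graph is a sum of at most $k$ graphs with spectral gap $\Omega(\lambda_{k+1}/\log(k+1))$. The decomposition is computed with polynomially many eigenvalue problems and linear programs (Theorem 1).
- Every graph has a partition into at most $k$ sets with inner conductance $\Omega(\rho_{k+1}/k)$. Inner conductance $\Omega(\lambda_{k+1}^2/k)$ is achieved in polynomial time, for arbitrary weights (Theorem 2).
- If the Langevin generator of a distribution has at most $k$ modes below $\lambda$, then the distribution is a mixture of at most $k$ distributions with Poincaré constant $O(\log(k+1)/\lambda)$, in any dimension (Theorem 3).

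None of these results assumes anything about $\lambda_k$. Their main weakness is the size of the absolute constant in Theorems 1 and 3, which we have not optimized. The algorithmic statements assume exact arithmetic and exact eigenvalue computations.

As in [10], we first find cores and then attach the other vertices to them. Three ingredients lead to the optimal bounds: cores defined by an obstacle problem, a dimension count that allows the cores to overlap, and a way to distribute the edges among the cores that loses no factor of $k$.

Section 2 presents and analyzes the main algorithm. Section 3 treats disjoint clusters, and Section 4 treats continuous distributions. Section 5 gives the matching examples.

**Notation.** We fix $1\le k<n$ and, for graphs, write $\lambda=\lambda_{k+1}$, which we assume to be positive. We use $\langle f,f'\rangle=\sum_x d(x)f(x)f'(x)$ and the associated norm, so that $\mathcal E(f):=\mathcal E_w(f)=\langle f,Lf\rangle$. We also define
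$$
(\Gamma f)(x)=\frac1{2d(x)}\sum_y w(x,y)(f(x)-f(y))^2 .
$$
For $S\subseteq V$, the operator $L_S$ is the compression of $L$ to the functions supported in $S$. Its eigenvalues $\mu_1(S)\le\mu_2(S)\le\cdots$ are the *Dirichlet eigenvalues* of $S$, with $\mu_j(S)=\infty$ for $j>|S|$. Finally, $f_+=\max(f,0)$. Composing $f$ with a 1-Lipschitz map does not increase $\mathcal E(f)$. In particular, $\mu_1(S)$ has a nonnegative eigenfunction.

## 2 Recursive Decomposition into Overlapping Expanders

In this section, we analyze Algorithm 1. Each step extracts a core, that is, a function $0\le\psi\le1$ for which the graph $w(x,y)\psi(x)\psi(y)$ has a spectral gap. The region covered by the cores is then excluded from the next search. There are two subroutines.

- $\mathrm{Split}(S,g,j)$ returns either one subset $B$ of $S$ with $\mu_2(B)\ge\mu_1(B)+2g$, or $2^j$ disjoint subsets of $S$; see Lemma 2.
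- $\mathrm{Core}(B,g)$ turns such a set $B$ into a core $\psi$. It also returns the set $T=\{\psi^2>g/\lambda\}$, called the *top* of $\psi$; see Lemma 3.

The parameters are
$$
r=\max\Big\{23,\Big\lceil\tfrac15\sqrt{\log_2(k+1)}\Big\rceil\Big\},\quad D=25r^2,\quad a=\frac{\lambda}{50},\quad t=\frac ar,\quad s=\frac{t^2}{\lambda}=\frac{\lambda}{2500r^2}.
$$
They satisfy
$$
s\le t,\qquad 2sD=a,\qquad 2^D>k,\qquad 2^r\ge10^4r^2=4\lambda/s. \tag{1}
$$

> **Algorithm 1.** Recursive decomposition into expanders
>
> **Input:** a graph $w$ and an integer $k$.
> **Output:** graphs $w_1,\dots,w_m$ and memberships $\chi_1,\dots,\chi_m$, with $m\le k$.
>
> 1. Start with an empty list of triples $(\psi_i,T_i,g_i)$ and with $O=V$.
> 2. While $\mu_1(O)\le a$:
>    - (a) Let $B=\mathrm{Split}(O,s,D)$ and $(\psi,T)=\mathrm{Core}(B,s)$.
>    - (b) If $\mathrm{Split}(T,t,r)$ returns $2^r$ sets, append $(\psi,T,s)$ to the list. This core is called *wide*.
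>    - (c) If it returns one set $B'$, let $(\psi',T')=\mathrm{Core}(B',t)$, delete all wide cores, and append $(\psi',T',t)$. This core is called *narrow*.
>    - (d) Let $U=\sum_i g_i\psi_i^2$ and $O=\{x:U(x)<s\}$.
> 3. Apply Lemma 6 with $U_i=g_i\psi_i^2$, and define $w_i$ and $\chi_i$ by Equation (6).

Section 2.1 analyzes the subroutines. Section 2.2 shows that the list never holds more than $k$ cores, and Section 2.3 bounds the spectral gaps of the output.

### 2.1 Analysis of a Single Step of Algorithm 1

The first lemma is standard; compare [7, Lemma 2.1].

**Lemma 1.** *Let $S_1,\dots,S_m$ be disjoint, and let $S_i$ have $q_i$ Dirichlet eigenvalues smaller than $\lambda/2$. Then $\sum_i q_i\le k$.*

*Proof.* Let $f_i$ belong to the span of the corresponding eigenfunctions of $S_i$. At most two of the $f_i$ vary along any given edge, so $f=\sum_i f_i$ satisfies $\mathcal E(f)\le2\sum_i\mathcal E(f_i)$. This is smaller than $\lambda\|f\|^2$ unless $f=0$. These functions form a space of dimension $\sum_iq_i$, and $L$ has at most $k$ eigenvalues smaller than $\lambda$. ∎

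The subroutine Split repeatedly divides a set according to the sign of its second eigenfunction. The cost of each division is additive.

**Lemma 2.** *Given a nonempty set $S$, a number $g>0$ and an integer $j\ge1$, one can compute either*

- *a nonempty set $B\subseteq S$ with $\mu_2(B)\ge\mu_1(B)+2g$ and $\mu_1(B)+g\le\mu_1(S)+2gj$, or*
- *$2^j$ disjoint nonempty subsets of $S$, each with $\mu_1\le\mu_1(S)+2gj$.*

*Proof.* We first show that any set $B$ with $|B|\ge2$ contains two disjoint nonempty sets with $\mu_1\le\mu_2(B)$. Let $v_1\ge0$ and $v_2$ be orthogonal eigenfunctions for $\mu_1(B)$ and $\mu_2(B)$. If $v_2$ does not change sign, then $v_1$ and $v_2$ have disjoint supports, and we take these supports. Otherwise, on $\{v_2>0\}$ we have $L((v_2)_+)\le Lv_2=\mu_2(B)v_2$. Hence $\mathcal E((v_2)_+)\le\mu_2(B)\|(v_2)_+\|^2$. The same holds for $-v_2$, and we take $\{v_2>0\}$ and $\{v_2<0\}$.

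Now start from $S$ at level $0$. At each level $i<j$, if some set $B$ satisfies $\mu_2(B)\ge\mu_1(B)+2g$, return it. Otherwise, replace every set by two subsets as above. By induction, the sets at level $i$ have $\mu_1\le\mu_1(S)+2gi$. If level $j$ is reached, return its $2^j$ sets. ∎

The sets visited form a binary tree with at most $n$ leaves, so Split solves $O(n)$ eigenvalue problems.

The first eigenfunction of $B$ would already give a graph with a spectral gap. However, it may have very high peaks, and scaling it to be at most one may leave it negligible on most of $B$. We use the solution of an obstacle problem instead.

**Lemma 3.** *Let $\mu_2(B)\ge\mu_1(B)+2g$, and assume that $\Lambda:=\mu_1(B)+g\le\lambda/5$. Let $\psi$ be an optimal solution of*
$$
\max\ \sum_x\psi(x)\quad\text{such that}\quad 0\le\psi\le1,\quad \psi=0\text{ outside }B,\quad L\psi\le\Lambda\psi\text{ on }B,
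$$
*and let $c(x,y)=w(x,y)\psi(x)\psi(y)$. Then*

*(a) $d_c\le d\,\psi^2$;*

*(b) $\mathcal E(\psi f)\le\mathcal E_c(f)+\Lambda\|\psi f\|^2$ for all $f$;*

*(c) $g\|\psi f\|^2\le\mathcal E_c(f)$ whenever $\langle\psi^2,f\rangle=0$;*

*(d) the set $T=\{\psi^2>g/\lambda\}$ satisfies $\mu_1(T)\le3\Lambda$.*

*Proof.* A multiple of the first eigenfunction is feasible, so $\psi\neq0$. Let $A=\{\psi=1\}$. Increasing $\psi(x)$ can only decrease $L\psi$ at the other vertices. By optimality, we therefore have $L\psi=\Lambda\psi$ on $B\setminus A$. On $A$ the function $\psi$ attains its maximum, so $0\le L\psi\le\Lambda$ there. Hence
$$
0\le(\Lambda-L_B)\psi\le\Lambda\mathbf 1_A .
$$
Every eigenvalue of $L_B$ is at distance at least $g$ from $\Lambda$, which gives
$$
g\|\psi\|\le\Lambda\|\mathbf 1_A\|\le\Lambda\|\psi^3\|. \tag{2}
$$

(a) We have $d_c=d\,\psi\,(\psi-L\psi)$, and $L\psi\ge0$ on $B$.

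(b) Expanding the squares on each edge gives the classical ground state identity
$$
\mathcal E(\psi f)=\mathcal E_c(f)+\langle\psi f^2,L\psi\rangle ,
$$
and the last term is at most $\Lambda\|\psi f\|^2$.

(c) We may assume that $\psi f\ne0$. The functions $\psi$ and $\psi f$ are orthogonal and supported in $B$. By the min-max principle, some nonzero $v=\psi(\alpha f+\beta)$ satisfies $\mathcal E(v)\ge\mu_2(B)\|v\|^2$. By (b),
$$
\alpha^2\mathcal E_c(f)\ge(\mu_2(B)-\Lambda)\|v\|^2\ge g\big(\alpha^2\|\psi f\|^2+\beta^2\|\psi\|^2\big).
$$
This forces $\alpha\neq0$ and proves (c).

(d) For $p\ge q\ge0$, the Cauchy–Schwarz inequality applied to $\int_q^p3z^2\,dz$ gives $(p^3-q^3)^2\le\frac95(p-q)(p^5-q^5)$. Summing over the edges, we obtain the Stroock–Varopoulos inequality
$$
\mathcal E(\psi^3)\le\tfrac95\langle\psi^5,L\psi\rangle\le\tfrac95\Lambda\|\psi^3\|^2 .
$$
Let $\tau=g/\lambda$ and $v=(\psi^3-\tau^{3/2})_+$, which is supported in $T$. We have $0\le\psi^3-v=\min(\psi^3,\tau^{3/2})\le\tau\psi$. By Equation (2),
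$$
\|\psi^3-v\|\le\frac\Lambda\lambda\|\psi^3\|\le\frac15\|\psi^3\| .
$$
Thus $\|v\|\ge\frac45\|\psi^3\|>0$. Since $\mathcal E(v)\le\mathcal E(\psi^3)$, we get $\mu_1(T)\le\frac95\cdot\frac{25}{16}\Lambda\le3\Lambda$. ∎

### 2.2 Number of Extracted Cores

The two kinds of cores are counted differently. The top of a narrow core is avoided by all later cores, so it accounts for one small eigenvalue. The tops of wide cores may overlap, but each contains enough small eigenvalues to compensate.

**Lemma 4.** *The loop of Algorithm 1 is well defined and stops after at most $(k+1)^2$ iterations. After every iteration, the list has at most $k$ cores, each was produced by Lemma 3 with $\Lambda\le8a$, and*
$$
\sum_i\psi_i(x)\psi_i(y)\le2\qquad\text{for all }x,y. \tag{3}
$$

*Proof.* *The steps are well defined.* In step (a), the second outcome of Lemma 2 would give $2^D>k$ disjoint sets with $\mu_1\le a+2sD=2a<\lambda/2$, which contradicts Lemma 1. Hence Split returns one set. Lemma 3 applies to it with $\Lambda\le2a$, and $\mu_1(T)\le6a$.

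Since $2tr=2a$, the $2^r$ sets of step (b) have $\mu_1\le8a\le\lambda/4$. In step (c), Lemma 3 applies with $\Lambda\le8a\le\lambda/5$, and $\mu_1(T')\le24a<\lambda/2$.

*Overlap.* Each core is supported in the set $O$ of the iteration that created it. Therefore
$$
\psi_i(x)>0\quad\Longrightarrow\quad\sum_{j<i}g_j\psi_j(x)^2<s, \tag{4}
$$
and deletions preserve this property. Apply it to the last core that is positive at $x$. Since $g_j\ge s$, we get $\sum_i\psi_i(x)^2\le2$, and Equation (3) follows by Cauchy–Schwarz. In particular, each vertex belongs to at most $2\lambda/s$ tops of wide cores.

On the top of a narrow core, we have $g_i\psi_i^2>t^2/\lambda=s$. By Equation (4), all later cores vanish there. The narrow cores precede the wide ones in the list. Hence the top of a narrow core is disjoint from every other top.

*Counting.* Suppose that there are $m_1$ narrow cores and $m_2$ wide cores. Let $Z$ be the complement of the narrow tops. Let $v_1,\dots,v_q$ be an orthonormal eigenbasis for the eigenvalues of $L_Z$ smaller than $\lambda/2$. Lemma 1 gives $m_1+q\le k$.

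The top $T_i\subseteq Z$ of a wide core supports $2^r$ orthonormal functions $f_{ij}$ with $\mathcal E(f_{ij})\le\lambda/4$. Each of them satisfies $\sum_{l}\langle f_{ij},v_l\rangle^2\ge\frac12$. By Bessel's inequality,
$$
m_2\,2^{r-1}\le\sum_{l=1}^q\sum_{i\text{ wide}}\sum_j\langle f_{ij},v_l\rangle^2\le\sum_{l=1}^q\sum_{i\text{ wide}}\|\mathbf 1_{T_i}v_l\|^2\le\frac{2\lambda}{s}\,q .
$$
By Equation (1), $m_2\le q$, so that $m_1+m_2\le k$. Finally, every iteration increases the pair $(m_1,m_2)$ in lexicographic order, which bounds the number of iterations. ∎

### 2.3 Spectral Gap Bound for Algorithm 1

We first show that, once the loop stops, every slowly varying function has substantial mass on the cores.

**Lemma 5.** *At the end of the loop, $\ \frac{s}{34}\|f\|^2\le\mathcal E(f)+\langle f,Uf\rangle$ for all $f$.*

*Proof.* Let $F=|f|\sqrt{U/s}$. At each vertex, $F$ is the Euclidean norm of the vector $(\sqrt{g_i/s}\,\psi_if)_i$. By Lemma 3(b) and Lemma 4,
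$$
\mathcal E(F)\le\sum_i\frac{g_i}{s}\,\mathcal E(\psi_if)\le\frac{2t}{s}\,\mathcal E(f)+8a\|F\|^2 .
$$
The function $v=(|f|-F)_+$ is supported in $O$, and $\mu_1(O)>a$. Hence
$$
a\|v\|^2\le\mathcal E(v)\le2\mathcal E(f)+2\mathcal E(F)\le\Big(2+\frac{4t}{s}\Big)\mathcal E(f)+16a\|F\|^2 .
$$
Since $|f|\le v+F$, we obtain
$$
s\|f\|^2\le2s\|v\|^2+2s\|F\|^2\le\frac{4s+8t}{a}\,\mathcal E(f)+34\,s\|F\|^2 .
$$
It remains to note that $(4s+8t)/a\le12/r\le1$ and $s\|F\|^2=\langle f,Uf\rangle$. ∎

The next lemma divides this inequality among the cores without changing its constant. It relies on the classical use of positive supersolutions to certify Hardy inequalities; see, e.g., [4].

**Lemma 6.** *Let $U=\sum_{i=1}^mU_i$ with $U_i\ge0$. Assume that, for some $\eta>0$, we have $\eta\|f\|^2\le\mathcal E(f)+\langle f,Uf\rangle$ for all $f$. Then one can compute functions $h_i\ge0$ with $\sum_ih_i=1$, and graphs $u_i$ with $\sum_iu_i=w$, such that for all $i$ and $f$,*
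$$
\eta\,\langle h_i,f^2\rangle\le\mathcal E_{u_i}(f)+\langle f,U_if\rangle. \tag{5}
$$
*Moreover,*
$$
\sum_xd_{u_i}(x)f(x)^2\le3\langle h_i,f^2\rangle+2\mathcal E_{u_i}(f)
\qquad\text{and}\qquad
\mathcal E_{u_i}(f)\le2\langle h_i,\Gamma f\rangle .
$$

*Proof.* The Perron–Frobenius theorem, applied on each connected component, gives a function $\Phi>0$ with $(L+U)\Phi\ge\eta\Phi$. Order the vertices by increasing value of $\Phi$, breaking ties arbitrarily, and write $y\prec x$ if $y$ comes first. Let $p(x,y)=w(x,y)\big(1-\Phi(y)/\Phi(x)\big)$, and define
$$
b^+(x)=d(x)U(x)+\sum_{y\prec x}p(x,y),\qquad b^-(x)=-\sum_{y\succ x}p(x,y).
$$
We have $p(x,y)\ge0$ for $y\prec x$, and $b^-\ge0$. Moreover, $b^+-b^-=d\,(L+U)\Phi/\Phi\ge\eta d$, so $b^+>0$. Following the order, define
$$
h_i(x)=\frac1{b^+(x)}\Big(d(x)U_i(x)+\sum_{y\prec x}p(x,y)h_i(y)\Big).
$$
By induction, $h_i\ge0$ and $\sum_ih_i=1$. For $y\preceq x$, let $u_i(x,y)=u_i(y,x)=w(x,y)h_i(y)$. Then $\sum_iu_i=w$.

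The arithmetic-geometric mean inequality gives
$$
w(x,y)(f(x)-f(y))^2\ge p(x,y)f(x)^2+p(y,x)f(y)^2 .
$$
Multiply by $h_i(y)$, sum over the pairs $y\prec x$, and add $\langle f,U_if\rangle$. On the right, the coefficient of $f(x)^2$ is $h_i(x)(b^+(x)-b^-(x))\ge\eta\,h_i(x)d(x)$. This proves Equation (5).

For the second inequality, use $f(x)^2+f(y)^2\le3f(y)^2+2(f(x)-f(y))^2$ on each pair $y\prec x$, together with $\sum_{x\succeq y}w(x,y)\le d(y)$. For the third, enlarge the sum over $x\succ y$ in $\mathcal E_{u_i}(f)$ to a sum over all $x$. ∎

These lemmas together give our main result.

**Theorem 1.** *Let $C=10^9$ and $\gamma=\lambda_{k+1}/(C\log_2(k+1))$. For some $m\le k$, Algorithm 1 computes*

*(a) graphs $w_1,\dots,w_m$ with $\sum_iw_i=w$, each with spectral gap at least $\gamma$;*

*(b) functions $\chi_1,\dots,\chi_m\ge0$ with $\sum_i\chi_i=1$ and*
$$
\gamma\,\min_{c\in\mathbb R}\,\langle\chi_i,(f-c)^2\rangle\le\langle\chi_i,\Gamma f\rangle\qquad\text{for all }i\text{ and }f.
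$$
*It solves $O(k^2n)$ symmetric eigenvalue problems and $O(k^2)$ linear programs, each in at most $n$ variables.*

*Proof.* The bounds on $m$ and on the cost follow from Lemma 4. By Lemma 5, we can apply Lemma 6 with $U_i=g_i\psi_i^2$ and $\eta=s/34$. Let $c_i(x,y)=w(x,y)\psi_i(x)\psi_i(y)$ and $\kappa(x,y)=1-\frac14\sum_j\psi_j(x)\psi_j(y)$. By Equation (3), $\frac12\le\kappa\le1$. Define
$$
w_i(x,y)=\tfrac14c_i(x,y)+\kappa(x,y)u_i(x,y),\qquad \chi_i(x)=\tfrac14\psi_i(x)^2+\kappa(x,x)h_i(x). \tag{6}
$$
Then $\sum_iw_i=w$ and $\sum_i\chi_i=1$.

Fix $i$ and $f$. After subtracting a constant from $f$, we may assume that $\langle\psi_i^2,f\rangle=0$. Let $Q=\mathcal E_{c_i}(f)+\mathcal E_{u_i}(f)$. Lemma 3(c) gives $\langle f,U_if\rangle=g_i\|\psi_if\|^2\le\mathcal E_{c_i}(f)$. Together with Equation (5) and $g_i\ge s$, this yields
$$
\|\psi_if\|^2\le Q/s,\qquad\langle h_i,f^2\rangle\le34\,Q/s .
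$$

(a) We have $Q\le4\mathcal E_{w_i}(f)$. By Lemma 3(a), Lemma 6 and $s\le\frac14$,
$$
\sum_xd_{w_i}(x)f(x)^2\le\tfrac14\|\psi_if\|^2+3\langle h_i,f^2\rangle+2Q\le\frac{103}{s}\,Q\le\frac{412}{s}\,\mathcal E_{w_i}(f).
$$

(b) Since $2\psi_i(x)\psi_i(y)\le\psi_i(x)^2+\psi_i(y)^2$, we have $\mathcal E_{c_i}(f)\le\langle\psi_i^2,\Gamma f\rangle$. By Lemma 6, $Q\le\langle\psi_i^2+2h_i,\Gamma f\rangle\le4\langle\chi_i,\Gamma f\rangle$. Hence
$$
\langle\chi_i,f^2\rangle\le\frac{35}{s}\,Q\le\frac{140}{s}\,\langle\chi_i,\Gamma f\rangle .
$$

Finally, $r^2\le529\log_2(k+1)$, so that $s/412\ge\gamma$. ∎

## 3 Disjoint Clusters

In Theorem 1, a vertex may belong to several clusters. We now require a partition. Let $\partial(S)=w(S,V\setminus S)$, and define the *inner conductance* of a set $P$ as
$$
\iota(P)=\min_{\emptyset\ne S\subsetneq P}\frac{w(S,P\setminus S)}{\min\{\mathrm{vol}(S),\mathrm{vol}(P\setminus S)\}},
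$$
with $\iota(P)=\infty$ if $|P|=1$. Volumes are measured in the whole graph, so $\iota(P)$ is also a lower bound on the conductance of the induced subgraph.

In [10], one factor of $k$ is lost in finding the cores and another in attaching the remaining vertices. We give each core a weight $\ell_i$, with $\sum_i\ell_i\le k$, and arrange for these two losses to be $\ell_i$ and $k/\ell_i$.

We use a number $0<\rho\le1$ and a function $\ell$ from sets to nonnegative integers such that
$$
\ell(V)\le k,\qquad \sum_j\ell(S_j)\le\ell(A)\ \text{ for disjoint }S_j\subseteq A,\qquad \ell(A)\ge1\ \text{ if }\phi(A)<\rho. \tag{7}
$$
A bipartition of $A$ is called *sparse* if its ratio in the definition of $\iota(A)$ is at most a threshold $\varepsilon(A)$. There are two variants.

- **Exact variant.** Let $\rho=\rho_{k+1}$, and let $\ell(A)$ be the largest number of disjoint subsets of $A$ with conductance below $\rho$. Then (7) holds by definition. We take $\varepsilon(A)=\rho/(8\ell(A))$ and search all bipartitions. We set $\beta=\rho/8$.

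- **Spectral variant.** Let $\rho=\lambda/2$. Let $\ell(A)$ be the number of eigenvalues below $\lambda$ of the quadratic form $\mathcal E(f)+\sum_{x\in A}w(x,V\setminus A)f(x)^2$ on the functions supported in $A$. This form counts each boundary edge twice. The middle property in (7) follows from the min-max principle and $(p-q)^2\le2p^2+2q^2$, and the last one follows by testing $\mathbf 1_A$. We take $\varepsilon(A)=\rho/(16\sqrt{\ell(A)})$. We search only the sweep cuts of the second eigenvector of the graph induced on $A$, with loops added to restore the degrees. We set $\beta=\rho^2/1024$.

In both variants $\beta\le\rho/8$, and $\iota(A)\ge\beta/\ell(A)$ whenever the search finds no sparse bipartition. In the spectral variant this is Cheeger's inequality, which gives $\iota(A)\ge\varepsilon(A)^2/4$.

Call a nonempty set *minimal* if none of its nonempty subsets has smaller conductance. A subset of least conductance of a given set is minimal, and it can be found in polynomial time using maximum flows [1, 6].

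> **Algorithm 2.** Recursive partition into expanders
>
> 1. Let $R=V$.
> 2. While $R$ contains a nonempty set of conductance at most $\rho/2$:
>    - (a) Let $A$ be a subset of $R$ of least conductance.
>    - (b) While the search finds a sparse bipartition of $A$, take the side with the smaller value of $\ell$, and replace $A$ by a subset of that side of least conductance.
>    - (c) Record $A$ as a core and remove it from $R$.
> 3. Given the cores $A_1,\dots,A_m$, attach $R$ using Lemma 8 with $\theta_i=\rho\,\ell(A_i)/(2k)$.

**Lemma 7.** *Every core $A$ of Algorithm 2 satisfies $\phi(A)<\rho$, $\ell(A)\ge1$, $\iota(A)\ge\beta/\ell(A)$, and*
$$
w(S,V\setminus A)\le w(S,A\setminus S)+\phi(A)\,\mathrm{vol}(S)\qquad\text{for all }S\subseteq A. \tag{8}
$$

*Proof.* For any minimal set $A$ and any $S\subseteq A$,
$$
\partial(A)-w(S,V\setminus A)+w(S,A\setminus S)=\partial(A\setminus S)\ge\phi(A)\,\mathrm{vol}(A\setminus S),
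$$
which is Equation (8). It implies that both sides of a sparse bipartition have conductance at most $\phi(A)+2\varepsilon(A)$.

Let $A^{(0)},A^{(1)},\dots$ be the successive sets in step (b). By (7), the value of $\ell$ is at least halved at each replacement. Suppose that $\ell(A^{(j)})\ge1$, which is true for $j=0$. Then $\ell(A^{(i)})\ge2^{j-i}$ for $i\le j$, and summing a geometric series gives $\sum_{i\le j}\varepsilon(A^{(i)})<\rho/4$ in both variants. If $A^{(j+1)}$ exists, it therefore has conductance below $\rho$, and $\ell(A^{(j+1)})\ge1$. Hence step (b) stops after at most $\log_2k$ replacements, at a set with the stated properties. ∎

The next lemma uses an exchange argument of the kind introduced by Lovász [9]. The case without vertex terms appears in [10].

**Lemma 8.** *Let $A_1,\dots,A_m,R$ partition $V$. Let $\theta_i\ge0$ and $\Theta=\sum_i\theta_i$, and assume that $\partial(S)\ge\Theta\,\mathrm{vol}(S)$ for all $S\subseteq R$. Then $V$ has a partition into sets $P_i\supseteq A_i$ such that*
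$$
w(S,P_i\setminus S)\ge\theta_i\,\mathrm{vol}(S)\qquad\text{for all }S\subseteq P_i\setminus A_i, \tag{9}
$$
*and $\partial(P_i)\le m\,\partial(A_i)+\Theta\,\mathrm{vol}(P_i\setminus A_i)$. A partition satisfying (9) can be computed with $m-1$ minimum cuts.*

*Proof.* Among the partitions with $P_i\supseteq A_i$, minimize
$$
\sum_{i<j}w(P_i,P_j)+\sum_i\theta_i\,\mathrm{vol}(P_i).
$$
Moving $S\subseteq P_i\setminus A_i$ to $P_j$ cannot decrease this objective, so
$$
w(S,P_i\setminus S)\ge w(S,P_j)+(\theta_i-\theta_j)\,\mathrm{vol}(S).
$$
Summing over $j\ne i$ and adding $w(S,P_i\setminus S)$ to both sides gives
$$
m\,w(S,P_i\setminus S)\ge\partial(S)+(m\theta_i-\Theta)\,\mathrm{vol}(S),
$$
which proves (9). For $S=P_i\setminus A_i$, it also gives $\partial(S)\le m\,w(S,A_i)+\Theta\,\mathrm{vol}(S)$. The bound on $\partial(P_i)$ follows, because $\partial(P_i)=\partial(A_i)+\partial(S)-2w(S,A_i)$ and $w(S,A_i)\le\partial(A_i)$.

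This argument is valid for arbitrary vertex volumes, and for $m=2$ the minimization is a minimum cut problem. Apply that case to $A_1$ and $A_2\cup\dots\cup A_m$, with the numbers $\theta_1$ and $\Theta-\theta_1$. Equation (9) for the second part is exactly the hypothesis of the lemma for the graph induced on $V\setminus P_1$, with the original volumes. We can therefore recurse. ∎

**Theorem 2.** *(a) There is a partition $P_1,\dots,P_m$ of $V$ with $m\le k$ such that, for all $i$,*
$$
\iota(P_i)\ge\frac{\rho_{k+1}}{32k}\ge\frac{\lambda_{k+1}}{64k}\qquad\text{and}\qquad\phi(P_i)\le m\,\rho_{k+1}.
$$
*(b) A partition into at most $k$ sets with $\iota(P_i)\ge2^{-14}\lambda_{k+1}^2/k$ can be computed in polynomial time.*

*Proof.* Run Algorithm 2 and let $\ell_i=\ell(A_i)$. By (7) and Lemma 7, $m\le\sum_i\ell_i\le k$. Hence $\Theta\le\rho/2$, and Lemma 8 applies by the stopping rule.

Consider a bipartition of $P_i$ with cut weight $z$. Let $S$ be a side with $\mathrm{vol}(S\cap A_i)\le\mathrm{vol}(A_i)/2$, and let $S'=S\cap A_i$ and $S''=S\setminus A_i$. Lemma 7 gives $\mathrm{vol}(S')\le\ell_iz/\beta$. By Equations (9) and (8),
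$$
\begin{aligned}
\theta_i\,\mathrm{vol}(S'')&\le w(S'',P_i\setminus S)+w(S'',S')\\
&\le w(S'',P_i\setminus S)+w(S',A_i\setminus S')+\rho\,\mathrm{vol}(S')\ \le\ z+\frac{\rho\,\ell_iz}{\beta}.
\end{aligned}
$$
Therefore
$$
\mathrm{vol}(S)\le\frac{\ell_iz}{\beta}+\frac{2kz}{\rho\,\ell_i}+\frac{2kz}{\beta}\le\frac{4kz}{\beta},
$$
that is, $\iota(P_i)\ge\beta/(4k)$.

The exact variant gives (a). There, $\rho_{k+1}\ge\lambda_{k+1}/2$ follows from Lemma 1, and the bound on $\phi(P_i)$ follows from Lemma 8 and $\phi(A_i)<\rho$. The spectral variant gives (b). ∎

**Remark 1.** If $\rho_{k+1}>\frac32\rho_k$, then [10, Theorem 1.7(ii)] gives a $k$-partition with $\phi(P_i)\le k\rho_k$ whose induced subgraphs have conductance at least $\rho_{k+1}/(28k)$. Otherwise, Theorem 2(a) gives $\phi(P_i)\le\frac32k\rho_k$. Hence induced conductance $\Omega(\rho_{k+1}/k)$ and outer conductance $O(k\rho_k)$ can always be achieved together.

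## 4 Continuous Distributions

The constant in Theorem 1 does not depend on $n$, so the result passes to continuous state spaces. Let $\pi$ be a probability measure on $\mathbb R^N$ with a smooth positive density. Let $\mathcal A$ be the nonnegative self-adjoint operator on $L^2(\pi)$ associated with the closure of the form $\int|\nabla f|^2d\pi$ on $C_c^\infty(\mathbb R^N)$. The operators $K_\tau=e^{-\tau\mathcal A}$ are the Markov kernels of the Langevin diffusion.

A probability measure $\nu$ has *Poincaré constant at most $M$* if $\mathrm{Var}_\nu(f)\le M\int|\nabla f|^2d\nu$ for all $f\in C_c^\infty$. If $\pi$ is a mixture of $k$ such measures, the argument of Section 1 shows that the spectral subspace of $\mathcal A$ for $[0,1/M)$ has dimension at most $k$; see [2, 5]. We prove the converse.

**Theorem 3.** *Let $\lambda>0$, and assume that the spectral subspace of $\mathcal A$ for $[0,\lambda)$ has dimension at most $k$. Then $\pi$ is a mixture of at most $k$ probability measures, each with Poincaré constant at most $C\log_2(k+1)/\lambda$.*

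*Proof.* For a large integer $j$, let $\tau=1/j$. Partition $[-j,j]^N$ into cubes of diameter at most $\tau^2$, and take its complement as one more cell. Define a graph on the cells by $w(B,B')=\int_BK_\tau\mathbf 1_{B'}\,d\pi$. Its degrees are $d(B)=\pi(B)$, and its Laplacian is the compression of $I-K_\tau$ to the functions that are constant on each cell. By the min-max principle, its $(k+1)$th eigenvalue is at least $1-e^{-\lambda\tau}$.

Let $\chi_1^{(j)},\dots,\chi_k^{(j)}$ be given by Theorem 1(b), padded with zeros and viewed as functions on $\mathbb R^N$. Along a subsequence, they converge in the weak-$*$ topology of $L^\infty(\pi)$ to functions $\chi_i\ge0$ with $\sum_i\chi_i=1$. Let $p_i=\int\chi_i\,d\pi$, and let $\pi_i=\chi_i\pi/p_i$ whenever $p_i>0$. Then $\pi=\sum_ip_i\pi_i$.

Fix $f\in C_c^\infty$, and choose $f_j$ constant on each cell with $\|f_j-f\|_\infty=O(\tau^2)$. Both $f$ and $f^2$ belong to the domain of $\mathcal A$. Hence, in $L^2(\pi)$,
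$$
\frac1{2\tau}\big(K_\tau(f^2)-2fK_\tau f+f^2\big)\longrightarrow f\mathcal Af-\tfrac12\mathcal A(f^2)=|\nabla f|^2 .
$$
It follows that, on the graph,
$$
\langle\chi_i^{(j)},\Gamma f_j\rangle=\frac12\iint\chi_i^{(j)}(x)\,(f_j(x)-f_j(y))^2K_\tau(x,dy)\,d\pi(x)=\tau\int\chi_i^{(j)}|\nabla f|^2d\pi+o(\tau).
$$
For $p_i>0$, weak-$*$ convergence also gives $\min_c\langle\chi_i^{(j)},(f_j-c)^2\rangle\to p_i\mathrm{Var}_{\pi_i}(f)$. Divide the inequality of Theorem 1(b) by $\tau$ and pass to the limit. Since $(1-e^{-\lambda\tau})/\tau\to\lambda$, we obtain
$$
\frac{\lambda}{C\log_2(k+1)}\,\mathrm{Var}_{\pi_i}(f)\le\int|\nabla f|^2d\pi_i .\qquad∎
$$

## 5 Tightness and Comparison with the Bounds of Oveis Gharan and Trevisan

We now show that Theorems 1, 2(a) and 3 cannot be improved by more than a constant factor, for any $k\ge2$. In the first two examples $N=2\lceil\log_2k\rceil$, so that $2^{N/4}\le k\le2^{N/2}$. We write $H$ for entropy in bits.

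### 5.1 Overlapping Clusters: The Hypercube

Let $w$ be the hypercube $\{0,1\}^N$, scaled so that $d$ is the uniform distribution. Its eigenvalues are $2j/N$, with multiplicity $\binom Nj$. At most $2^{H(1/25)N}\le2^{N/4}\le k$ of them have $j\le N/25$. Hence $\lambda_{k+1}\ge2/25$.

Suppose that $w$ is a sum of at most $k$ graphs $w_i$ with spectral gap at least $\gamma$. Let $(X,I)$ take the value $(x,i)$ with probability $d_{w_i}(x)$, and let $\sigma=\sum_j\mathbb E\,\mathrm{Var}(X_j\mid I)$. Each coordinate function has energy $1/(2N)$, so $\gamma\sigma\le\frac12$. On the other hand, the bound $H(p)\le2\sqrt{p(1-p)}$ and Cauchy–Schwarz give
$$
N/2\le H(X\mid I)\le\sum_jH(X_j\mid I)\le2\sqrt{N\sigma}.
$$
Thus $\sigma\ge N/16$, and
$$
\gamma\le8/N\le50\,\lambda_{k+1}/\log_2k .
$$
The same argument, with the probabilities $d(x)\chi_i(x)$, applies to Theorem 1(b).

### 5.2 Continuous Distributions: The Gaussian

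Let $\pi$ be the standard Gaussian on $\mathbb R^N$. The operator $\mathcal A$ has integer eigenvalues, and $\binom{N+j}{j}$ of them are at most $j$. For $j=\lfloor N/30\rfloor$, this number is at most $2^{(31/30)H(1/31)N}\le2^{N/4}\le k$. The hypothesis of Theorem 3 therefore holds with $\lambda=N/30\ge(\log_2k)/15$.

Let $X\sim\pi$, and let $I$ be its label in a mixture of at most $k$ components. The Gaussian rate-distortion bound gives
$$
\sum_j\mathbb E\,\mathrm{Var}(X_j\mid I)\ge N\,2^{-2H(I)/N}\ge N/2 .
$$
Hence some coordinate has variance at least $\frac12$ in some component. Approximating this coordinate by functions in $C_c^\infty$, we see that the Poincaré constant of this component is at least $\frac12\ge(\log_2k)/(30\lambda)$.

### 5.3 Disjoint Clusters: The Star

This example is a variant of [10, Example 1.10]. Join a center to $k$ leaves by edges of weight one, and add loops so that every degree equals $2k$. The indicator of the center has Rayleigh quotient $\frac12$, so the largest eigenvalue satisfies $\lambda_{k+1}\ge\frac12$.

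Any partition into at most $k$ sets has a part $P$ with two or more vertices. Separating one leaf from $P$ shows that $\iota(P)\le1/(2k)\le\lambda_{k+1}/k$. The conductance of the induced subgraph is also at most $1/k$. Overlap is therefore necessary for a loss that is sublinear in $k$.

Table 1 compares the guarantees.

**Table 1.** Decompositions into at most $k$ pieces, with $\lambda=\lambda_{k+1}$ and $k\ge2$.

| Guarantee for each piece | From [10] | This paper | Best possible |
|---|---|---|---|
| Spectral gap, overlap allowed | $\Omega(\lambda^2/k^4)$, for induced subgraphs | $\Omega(\lambda/\log k)$, constructive | $O(\lambda/\log k)$ |
| Inner conductance, partition | $\Omega(\lambda/k^2)$ | $\Omega(\lambda/k)$ | $O(\lambda/k)$ |
| Inner conductance, partition in polynomial time | $\Omega(\lambda^2/k^4)$, unweighted graphs | $\Omega(\lambda^2/k)$ | $O(\lambda/k)$ |

## 6 Conclusion and Further Work

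We have shown that having at most $k$ slow modes is equivalent to being a mixture of $k$ rapidly mixing components, up to a factor of order $\log k$. This holds for graphs and for Langevin diffusions. When the components must be disjoint, the optimal loss in the inner conductance is of order $k$. We close with three questions.

- Can a partition with inner conductance $\Omega(\lambda_{k+1}/k)$ be found in polynomial time? Theorem 2(b) has the optimal dependence on $k$, but it loses a factor $\lambda_{k+1}$.
- If $w$ is the Glauber dynamics of a spin system, when can each component be taken to be the Glauber dynamics of its own stationary distribution? Theorem 1 does not guarantee this.
- Can the mixture of Theorem 3 be learned efficiently from samples?
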